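# WHAT FEATURE LEARNING ADDS TO COMPOSITIONAL GENERALIZATION: A LAW LINKING TASK, GEOMETRY, AND DATA

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Kernel models generalize to new combinations only by summing values of conjunctions they have seen. Networks that learn features can do more, but how much more has been unknown. We answer this question for noisy gradient descent on tasks whose labels depend on hidden categories of the items. Suppose that each component has $n$ items, that the input encodes conjunctions of up to $j$ components, and that there are $n^\beta$ random training trials, where $\beta>j$ is not an integer. We prove that the best achievable generalization comes from one operation, applied repeatedly: distinguishing categories through interactions among at most $j+\lfloor\beta\rfloor$ components. A task that requires a $k$-way interaction to be discovered at once, with $k\ge 2j$, therefore takes $n^{k-j}$ trials, up to logarithmic factors. The lower bound uses no complexity assumption and holds for every architecture and width, with data reused across epochs. It comes from a cluster expansion of the likelihood of the whole training trajectory. A staged, gated network attains it.

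## 1 INTRODUCTION

Someone who finds that two keys open the same doors will expect them to agree on the next door as well. The keys need not look alike: their shared category is inferred from how they behave in combination with other things. Much of compositional generalization rests on inferences of this kind.

Lippl & Stachenfeld (2024; 2025) showed that such inferences are out of reach for kernel models with compositionally structured representations. These models are *conjunction-wise additive*, and so cannot generalize an equivalence relation transitively. The same authors found that networks in the feature-learning ("rich") regime do solve this task, and they explained this informally through norm minimization. They left open which compositional computations the rich regime makes available in general.

This paper gives a rich-regime counterpart of their impossibility theorem and shows that it is tight. Some assumption on training is unavoidable, since exact gradient descent on a suitable architecture can simulate any learning algorithm (Abbe & Sandon, 2020; Abbe et al., 2021). We assume that gradients are clipped and receive Gaussian noise on the scale of their worst-case sampling fluctuations.

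We make four contributions:

- We associate with each task a hierarchy of abstractions and an integer, its *leap* (Section 3).
- We prove that, below an explicit amount of data, the entire training trajectory is indistinguishable from training on a coarser task (Section 4).
- We construct a network that learns the coarser task (Section 5).
- We deduce the best achievable test error as a function of task, geometry, and data. In particular, conjunctive input codes can save a polynomial factor of data over disentangled ones (Section 6).

## 2 RELATED WORK

**Compositional generalization in the lazy and rich regime.** Our starting point is the kernel theory of Lippl & Stachenfeld (2024; 2025). For learned representations, Laurent et al. (2023) prove that words with the same role receive the same embedding, for particular shallow networks in the large-sample limit. Conjunctive codes are known to enlarge the set of functions a linear readout can express (Rigotti et al., 2013). We show that they also enlarge the set of features a network can discover.

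**Leaps and planted problems.** The idea that learning is limited by the largest interaction that must be found at once is due to Abbe et al. (2023). Troiani et al. (2024) and Damian et al. (2025) give versions for Gaussian inputs that condition on what has already been learned. Our leap adapts these notions to hidden categories. Its first step is the distribution complexity $k$ of Feldman et al. (2018), who show that efficient statistical algorithms need about $n^{k/2}$ samples. The exponent $k-1$ is known for online SGD on particular objectives (Ben Arous et al., 2021). Our upper bound uses tensor unfolding (Montanari & Richard, 2014) and the noisy power method (Hardt & Price, 2014).

**Comparison with earlier lower bounds.** Comparing real training with training on uninformative labels is the approach of Abbe & Sandon (2020), who treat population gradients and fresh samples. Cheu & Ullman (2021) prove a related bound for one-pass private algorithms. For reused data, Abbe et al. (2021) reduce gradient descent to statistical queries, under a condition that grows with the number of parameters. Dudeja & Hsu (2022) prove a trade-off between samples, passes, and memory for tensor PCA that has the same form as ours. Memory alone cannot be the obstacle here, because $O(n\log^2 n)$ bits can store enough trials to determine the task. Our bound allows data reuse, does not depend on the number of parameters, and exceeds $n^{k/2}$ whenever $k>2j$. Cluster expansions have been applied to likelihood ratios of planted models by Wee & Mao (2025). We apply one to an adaptive training process.

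## 3 METHODS

### 3.1 Tasks with Hidden Categories

An input $I=(I_c)_{c=1}^C\in[n]^C$ has $C$ components, each with its own $n$ items. Item $i$ of component $c$ has a hidden category $\zeta_c(i)$. Categories are drawn independently from distributions $p_c$, each with full support on at most $K$ values. We write $\zeta(I)=(\zeta_c(I_c))_c$, and we use $z$ for a generic category vector with law $\bigotimes_c p_c$.

The label lies in a finite set $\mathcal Y$ and is drawn from an arbitrary table $\tau(\cdot\mid\zeta(I))$. The task $(p,\tau)$ is fixed as $n\to\infty$.

The training set $\mathcal D$ consists of a Poisson number, with mean $m$, of independent trials $x=(I,y,b)$ with uniform $I$. The mark $b$ is drawn independently from a distribution $q$ on a finite set, chosen by the learner. It can specify which minibatches the trial belongs to.

A predictor $f$ outputs a distribution on $\mathcal Y$. Its test error is
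$$\mathcal E(f)=\mathbb E_I\|f(I)-\tau(\cdot\mid\zeta(I))\|^2\in[0,2].$$
When $m=o(n^C)$, almost every test input is a novel combination.

### 3.2 Models

A *code of order $j$* concatenates one-hot vectors for all conjunctions $I_S=(I_c)_{c\in S}$ with $|S|\le j$. Order one is the usual disentangled input. Higher orders add the conjunctive populations studied by Lippl & Stachenfeld.

The first layer of a network on this code has one weight vector for each conjunction $(S,I_S)$. We call these vectors *blocks*. All other parameters form one shared block, indexed by $S=\emptyset$. The gradient of a trial touches only the blocks of its own conjunctions, including the shared one. This is the only architectural fact we use.

**Definition 3.1.** A *noisy gradient learner of order $j$* runs for any finite number $T$ of steps. At step $t$ it observes
$$W_t=\sum_{x\in\mathcal D}g_t(x)+\xi_t,\qquad \xi_t\sim\mathcal N(0,\mathrm{Id}).$$
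The function $g_t$ may depend in any measurable way on $W_{<t}$ and on a random seed. The vector $g_t(x)$ vanishes outside the blocks $(S,I_S)$ of $x$ with $|S|\le j$. Its part $g_{t,S}(x)$ in block $(S,I_S)$ satisfies $\sum_t\|g_{t,S}(x)\|^2\le\varepsilon_S^2$ for every trial and history, where
$$\kappa:=\sum_S\frac{m}{n^{|S|}}\,\varepsilon_S^2\le\frac1{200},\qquad \varepsilon^2:=\sum_S\varepsilon_S^2\le\frac1{4C\log n}.\tag{1}$$
We set $\varepsilon_S=0$ for $|S|>j$. The predictor is any function of the trajectory $W=(W_t)_t$ and the seed.

Here $g_t(x)$ is the clipped gradient measured in units of the noise, as in private SGD (Abadi et al., 2016). To interpret (1), note that a block of type $S$ is shared by about $d_S=m/n^{|S|}$ trials. If gradients are clipped to norm one, their mean can have sampling fluctuations of size $d_S^{-1/2}$.

For $T$ full-batch steps, the first condition asks for noise of order $(T/d_S)^{1/2}$ on each coordinate of this mean. This noise tends to zero whenever $T\ll m/n^j$. The second condition follows from the first once $m\ge Cn^j\log n$.

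The definition allows any depth, width, nonlinearity, and loss, as well as weight decay, momentum, and adaptive step sizes. Weights private to a single trial may even be trained without noise, because they are functions of that trial and the history. The learner may thus memorize its training set.

### 3.3 Closed Abstractions

An *abstraction* $P$ partitions the categories of each component into groups. Let $Pz$ be the vector of groups of $z$. The *coarse task* and its error are
$$\tau_P(\cdot\mid Pz)=\mathbb E[\tau(\cdot\mid z)\mid Pz],\qquad \mathcal E_P=\mathbb E\|\tau(\cdot\mid z)-\tau_P(\cdot\mid Pz)\|^2 .$$
Refining $P$ cannot increase $\mathcal E_P$.

**Definition 3.2.** An abstraction $P$ is *$r$-closed* if, for every set $U$ of at most $r$ components,
$$\mathbb E[\tau(\cdot\mid z)\mid z_U,Pz]=\tau_P(\cdot\mid Pz).\tag{2}$$

In words, once all groups are known, the exact categories of any $r$ components say nothing more about the label.

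**Lemma 3.3.** *For every $r\ge0$ there is an $r$-closed abstraction $P_r$ that all other $r$-closed abstractions refine.*

*Proof.* See Appendix C. □

The *leap* of a task is the smallest $k$ with $\mathcal E_{P_k}=0$. It is at most $C$.

## 4 RICH NETWORKS CANNOT SEE PAST A CLOSED ABSTRACTION

Fix a learner and an abstraction $P$. Let $\mathbb P_\zeta$ be the law of the seed and trajectory when the categories are $\zeta$. Let $\mathbb P_0$ be their law when each training label is instead drawn from $\tau_P(\cdot\mid P\zeta(I))$. The second law depends only on the groups of the items.

**Theorem 4.1.** *If $P$ is $r$-closed, then every noisy gradient learner of order $j$ satisfies*
$$\mathbb E_\zeta\,\mathrm{TV}(\mathbb P_\zeta,\mathbb P_0)^2\le\eta:=c_C\,\frac{m\,\min(n^j,m)}{n^{r+1}}+\frac{4|\mathcal Y|}{n^C},$$
*where $c_C$ depends only on $C$. Consequently, $\mathbb E\,\mathcal E(f)\ge\mathcal E_P-2\sqrt\eta$.*

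*Proof.* See Appendix A. □

The theorem concerns all weights at all times. When $\eta$ is small, no probe of the saved checkpoints can tell categories within a group apart better than chance. There is no hidden progress for a better readout of those checkpoints to reveal.

Intuitively, conditioning on a trajectory turns the unknown training set into a gas of weakly interacting trials. Two trials interact through the inner product of their gradients. Whatever features are learned, this inner product is dominated by a compositionally structured kernel. The log-likelihood is therefore a convergent sum over clusters of trials. Closedness cancels every cluster unless one of its trials shares $r+1$ items with the others, and such coincidences are rare.

## 5 FEATURE LEARNING CAN REACH THE CLOSED ABSTRACTION

**Theorem 5.1.** *Let $j,r\ge1$ and $\alpha=\max(\lceil r/2\rceil,\,r-j)$, and suppose $m\ge n^\alpha\log^{20}n$. There is a noisy gradient learner of order $j$ that takes $O(\log n)$ steps and achieves*
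$$\mathbb E\,\mathcal E(f)\le\mathcal E_{P_r}+o(1).$$
*It knows $C$, $K$, and $\mathcal Y$, but not $p$ or $\tau$.*

*Proof.* See Appendix B. □

The learner maintains a grouping of the items. Each hidden unit multiplies the weights of two conjunctions and is gated by the current groups. Gradient steps on the squared loss amplify any structure that the groups leave unexplained. Items whose weights come to differ are then placed in different groups, and the process repeats. Equivalent items are thus recognized by their matching weights, the pattern Lippl & Stachenfeld observed in networks trained on transitive equivalence.

## 6 THE JOINT IMPACT OF TASK, GEOMETRY, AND DATA

### 6.1 The Best Achievable Generalization

**Theorem 6.1.** *Fix a task with leap $k\ge1$ and an order $j\ge1$.*

*(a) Let $m=n^\beta$, where $\beta>j$ is not an integer. The infimum of $\mathbb E\,\mathcal E(f)$ over noisy gradient learners of order $j$ converges to $\mathcal E_{P_r}$, where*
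$$r=j+\lfloor\beta\rfloor.$$

*(b) Vanishing error is achievable if $m\ge n^{\max(\lceil k/2\rceil,\,k-j)}\log^{20}n$, and impossible if $m=o(n^{\max(k/2,\,k-j)})$. In particular, for $k\ge2j$ the sample complexity is $n^{k-j}$ up to logarithmic factors.*

*Proof.* For (a), Theorem 4.1 applies to $P_r$ with $mn^j/n^{r+1}=n^{\beta-\lfloor\beta\rfloor-1}\to0$. Theorem 5.1 applies with $\alpha=\lfloor\beta\rfloor$, because $j\le\lfloor\beta\rfloor$. For (b), apply Theorem 5.1 with $r=k$, and Theorem 4.1 to $P_{k-1}$, whose error is positive. □

A linear readout of an order-$j$ code expresses interactions among at most $j$ components. Feature learning raises this number to $j+\lfloor\beta\rfloor$. It also allows iteration, since distinctions that are already known do not count towards the limit.

### 6.2 A Taxonomy of Non-additive Tasks

The table lists examples with equally likely categories. The last two columns give sample complexities up to logarithmic factors. Appendix C computes the leaps.

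| Task | Order a linear readout needs | Leap | $j=1$ | $j=2$ |
|---|---|---|---|---|
| Addition of finitely many values | 1 | 1 | $n$ | $n$ |
| Context-dependent decision, $n$ context cues | 2 | 1 | $n$ | $n$ |
| Transitive equivalence | 2 | 2 | $n$ | $n$ |
| Three-way parity | 3 | 3 | $n^2$ | between $n^{3/2}$ and $n^2$ |
| Relational matching | 4 | 4 | $n^3$ | $n^2$ |

In relational matching there are two categories. The label says whether the first two items stand in the same relation (same or different) as the last two. For leap one, the lower bound of order $n$ holds simply because the test items must have been seen.

**Transitive equivalence marks a boundary.** With disentangled inputs and $1<\beta<2$, the solvable tasks are exactly those of leap at most two. Success on transitive equivalence is therefore no evidence that a network can handle a task of leap three.

**Conjunctive codes help feature learning.** In kernel models, conjunctive populations can distort generalization. Here, pairwise conjunctions reduce the cost of relational matching from $n^3$ to $n^2$, and no increase in depth or width achieves this for a disentangled code. The reason is that each conjunctive weight is shared by fewer trials, so a single trial counts for more against its noise floor.

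**Shortcuts can lower the leap.** If every component in relational matching has unbalanced categories, each category becomes correlated with the label. The leap falls from four to one.

**Norm minimization overestimates the rich regime.** Any deterministic binary task is fit with margin one by a ReLU network with one hidden unit per category vector, each of norm $O(\sqrt n)$. Standard margin bounds (Neyshabur et al., 2015) then give the global max-margin network vanishing classification error once $m\gg n$. On relational matching with $j=1$, noisy gradient descent stays at chance for all $m\ll n^3$.

## 7 CONCLUSION

For tasks with hidden categories, we have identified what takes the place of conjunction-wise additivity when features are learned by noisy gradient descent. The limit is the coarsest abstraction closed under interactions of order $j+\lfloor\beta\rfloor$. Geometry and data contribute additively to this order.

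Three limitations remain. The lower bound needs the noise floor (1), which is set per coordinate and can exceed the intrinsic noise of SGD in wide networks. The matching learner is purpose-built and staged, and we do not show that a standard network trained end to end attains the bound. Finally, for odd leaps with $3\le k<2j$, the two bounds in Theorem 6.1(b) differ by a factor of about $\sqrt n$.

## A PROOF OF THEOREM 4.1

We use one external result.

**Tree-graph inequality** (Procacci & Yuhjtman, 2017, in the form of Ueltschi, 2017, Theorem 1). *Let $u_{aa'}\in\mathbb R$ and $s_a\ge0$ satisfy $\sum_{a<a'\in B}u_{aa'}\ge-\sum_{a\in B}s_a$ for every $B\subseteq[N]$. Then*
$$\Big|\sum_{G}\prod_{aa'\in G}(e^{-u_{aa'}}-1)\Big|\le e^{\sum_as_a}\sum_{\mathcal T}\prod_{aa'\in\mathcal T}(1-e^{-|u_{aa'}|}),$$
*where $G$ ranges over connected graphs and $\mathcal T$ over trees on $[N]$.*

Put $k=r+1$. We may assume $k\le C$, since otherwise $\tau_P=\tau$, and we may assume $\varepsilon>0$. Condition throughout on the seed and on the groups of all items. Then $\mathbb P_0$ is fixed, and the categories of different items remain independent. We write $\mathbb E_\zeta$ for the average over them.

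For a fixed trajectory $W$, the vector $g(x)=(g_t(x))_{t\le T}$ is a deterministic function of $x$. Let $O(I,I')$ be the set of components on which $I$ and $I'$ agree, and let $\rho=m/n^C$. Cauchy–Schwarz within each block gives
$$|\langle g(x),g(x')\rangle|\le\Gamma(I,I'):=\sum_{S\subseteq O(I,I')}\varepsilon_S^2 .$$
This kernel satisfies
$$\Gamma(I,I')\le\varepsilon^2,\qquad\sum_{I'}\rho\,\Gamma(I,I')=\kappa.\tag{3}$$

### A.1 Typical trajectories

Call $W$ *good* if
$$\sum_bq(b)\,e^{\langle W,g(I,y,b)\rangle}\le e^2\quad\text{for all }I,y.\tag{4}$$
We show that $\mathbb P_0(W\text{ is not good})\le2|\mathcal Y|n^{-C}$.

Since $W=\sum_{x'\in\mathcal D}g(x')+\xi$, the left side of (4) is at most $e^{Y_I}Z_{I,y}$, where
$$Y_I=\sum_{x'\in\mathcal D}\Gamma(I,I'),\qquad Z_{I,y}=\sum_bq(b)\,e^{\langle\xi,g(I,y,b)\rangle}.$$
Let $\lambda=\varepsilon^{-2}\ge4C\log n$. As $\lambda\Gamma\le1$, the Poisson moment generating function and (3) give
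$$\mathbb E\,e^{\lambda Y_I}\le e^{(e-1)\lambda\kappa}\le e^{\lambda/2}.$$

For fixed $x$, the vector $g_t(x)$ is determined before $\xi_t$ is drawn, and $\sum_t\|g_t(x)\|^2\le\varepsilon^2$. The Gaussian exponential martingale therefore gives $\mathbb E\,e^{\lambda\langle\xi,g(x)\rangle}\le e^{\lambda^2\varepsilon^2/2}=e^{\lambda/2}$. By Jensen's inequality, $\mathbb E\,Z_{I,y}^\lambda\le e^{\lambda/2}$.

Hence each of the events $Y_I>1$ and $Z_{I,y}>e$ has probability at most $e^{-\lambda/2}\le n^{-2C}$. A union bound proves the claim.

### A.2 Expanding the likelihood

Given $\mathcal D$, the density of $W$ relative to a standard Gaussian is the product of its one-step conditional densities:
$$\exp\Big(\sum_{x\in\mathcal D}\langle W,g(x)\rangle-\tfrac12\Big\|\sum_{x\in\mathcal D}g(x)\Big\|^2\Big).$$
The training set is a Poisson process of total mass $m$. Its intensity is either
$$\nu_\zeta(x)=\rho\,\tau(y\mid\zeta(I))\,q(b)\qquad\text{or}\qquad\nu_0(x)=\rho\,\tau_P(y\mid P\zeta(I))\,q(b).$$

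For trials $x_1,\dots,x_N$, write $u_{aa'}=\langle g(x_a),g(x_{a'})\rangle$ and $s_a=\|g(x_a)\|^2/2$. Averaging over $\mathcal D$ with intensity $\nu$ gives the density
$$L_\nu(W)=e^{-m}\sum_{N\ge0}\frac1{N!}\sum_{x_1,\dots,x_N}\prod_a\nu(x_a)e^{\langle W,g(x_a)\rangle-s_a}\prod_{a<a'}e^{-u_{aa'}}.$$
Write $e^{-u}=1+(e^{-u}-1)$, expand over graphs, and group by connected components. This yields the Mayer expansion
$$\log L_\nu(W)=-m+\sum_{N\ge1}\frac1{N!}\sum_{x_1,\dots,x_N}\Phi(x_1,\dots,x_N)\prod_a\nu(x_a),\tag{5}$$
where
$$\Phi=\prod_ae^{\langle W,g(x_a)\rangle-s_a}\sum_{G\text{ connected}}\ \prod_{aa'\in G}(e^{-u_{aa'}}-1).$$
Crucially, for fixed $W$ the function $\Phi$ does not depend on $\zeta$.

The tree-graph inequality applies because $\|\sum_{a\in B}g(x_a)\|^2\ge0$. Write $I^a$ for the input of $x_a$. For good $W$ and any inputs and labels, we obtain
$$\sum_{b_1,\dots,b_N}|\Phi|\prod_aq(b_a)\le e^{2N}\sum_{\mathcal T}\prod_{aa'\in\mathcal T}\Gamma(I^a,I^{a'}).\tag{6}$$

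There are $N^{N-2}\le e^NN!$ trees. Summing over inputs from the leaves inwards with (3), the $N$th term of (5) is absolutely bounded by $e^{3N}m\kappa^{N-1}$. This is summable. Thus (5), which holds as an identity of formal power series when $\nu$ is multiplied by a scalar variable, also holds numerically for every good $W$.

### A.3 Averaging over categories

Fix a good $W$, and let $\Delta(I,y)=\tau(y\mid\zeta(I))-\tau_P(y\mid P\zeta(I))$. In (5) for $\nu_\zeta$, expand
$$\prod_a\tau(y_a\mid\zeta(I^a))=\sum_{A\subseteq[N]}\ \prod_{a\in A}\Delta(I^a,y_a)\prod_{a\notin A}\tau_P(y_a\mid P\zeta(I^a)).$$
The terms with $A=\emptyset$ reproduce $\log L_{\nu_0}(W)$.

Call a nonempty set $A$ *covered* if, for each $a\in A$, at least $k$ items of $I^a$ also occur among the inputs indexed by $A\setminus\{a\}$. A covered set has at least two elements.

Suppose some $a\in A$ violates this condition. Its shared items then lie in a set $U$ of at most $r$ components. The categories of its other items appear only in the factor $\Delta(I^a,y_a)$, and averaging over them gives zero by (2). So only covered sets contribute to the expectation.

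Since $\sum_y|\Delta(I,y)|\le2$, the bound (6) gives
$$\Big|\mathbb E_\zeta\log\frac{L_{\nu_\zeta}(W)}{L_{\nu_0}(W)}\Big|\le\sum_{N\ge2}\frac{e^{2N}}{N!}\sum_{|A|\ge2}2^{|A|}\sum_{\mathcal T}\ \sum_{I^1,\dots,I^N}\rho^N\,\mathbf 1\{A\text{ covered}\}\prod_{aa'\in\mathcal T}\Gamma(I^a,I^{a'}).$$

Fix $A$ and $\mathcal T$. Root the tree at an element of $A$, and let $v\in A$ be farthest from the root. Then $v$ is not the root, and none of its proper descendants lies in $A$. Keep only the covering condition for $v$, and sum over the inputs in this order:

1. The proper descendants of $v$, leaves first. Each gives a factor $\kappa$.
2. The vertex $v$. At most $\binom CkN^kn^{C-k}$ inputs satisfy its condition, and each has weight at most $\rho\varepsilon^2$. This gives at most $2^CN^Cm\varepsilon^2/n^k$.
3. The remaining vertices, leaves first. Each gives $\kappa$, except for the root, which gives $m$.

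The innermost sum is therefore at most $2^CN^C\kappa^{N-2}m^2\varepsilon^2/n^k$. Using $\sum_A2^{|A|}\le3^N$ and $3e^3\kappa<1/2$, we find
$$\Big|\mathbb E_\zeta\log\frac{L_{\nu_\zeta}(W)}{L_{\nu_0}(W)}\Big|\le\frac{m^2\varepsilon^2}{n^k}\,2^C(3e^3)^2\sum_{N\ge2}N^C2^{-(N-2)}=:D.\tag{7}$$
By (1), $m\varepsilon^2\le\min(n^j,m)$. Hence $D\le c_C\,m\min(n^j,m)/n^k$.

### A.4 From likelihood to error

By (7) and Jensen's inequality, $\mathbb E_\zeta\sqrt{L_{\nu_\zeta}/L_{\nu_0}}\ge e^{-D/2}$ at every good $W$. The Hellinger affinity $H_\zeta=\mathbb E_{W\sim\mathbb P_0}\sqrt{L_{\nu_\zeta}/L_{\nu_0}}$ therefore satisfies
$$\mathbb E_\zeta H_\zeta\ge1-D/2-2|\mathcal Y|n^{-C}.$$
The inequality $\mathrm{TV}^2\le2(1-H_\zeta)$ gives the bound $\eta$. Averaging over the seed and the groups preserves it, by convexity.

Under $\mathbb P_0$, the predictor is independent of the categories given the groups. Since $\tau_P$ is the conditional mean of $\tau$, its expected error is at least $\mathcal E_P$. The error lies in $[0,2]$, so passing to $\mathbb P_\zeta$ changes its expectation by at most $2\sqrt\eta$. □

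## B PROOF OF THEOREM 5.1

Write $\ell=\log n$ and $\delta_S=\ell^2(n^{|S|}/m)^{1/2}$. Implicit constants may depend on the task, and $n$ is large.

Split each nonempty set $U$ of at most $r$ components into disjoint parts $S,S',V$ with
$$|S|=\min(j,\lceil|U|/2\rceil),\qquad|S'|=\min(j,\lfloor|U|/2\rfloor).$$
Then $S\ne\emptyset$, $|S'|\le|S|$, and $|S|+|V|\le\alpha$. A table indexed by the empty set has a single entry.

### B.1 The learner

The learner keeps a grouping $Q$ of the items, initially with one group per component. A *cell* $\pi=(\pi_c)_c$ is a choice of one group in each component. There are $CK$ rounds, each with three parts.

**Readout.** In one step, each trial writes the one-hot vector of its cell and label to the shared block. Normalizing within cells and projecting onto the simplex gives estimates $F(\cdot\mid\pi)$.

**Feature learning.** For each $U$, cell $\pi$, and label $y^*$, add to the output for $y^*$ the unit
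$$w(I_S)\,v(I_{S'})\,\gamma(I_V)\,\mathbf 1\{I\in\pi\}.$$
Units are trained one at a time, with the others switched off. The table $\gamma$ consists of frozen random signs, and $v$ starts from independent random signs.

Set $w=0$ and take a gradient step on the squared loss. This produces the table
$$G(I_S)=\frac{Tn^{|S|}}m\sum_{x}\big(\mathbf 1\{y=y^*\}-F(y^*\mid\pi)\big)\mathbf 1\{I\in\pi\}\,\gamma(I_V)\,v(I_{S'})+\text{noise},$$
where the sum runs over trials in the current minibatch that contain $I_S$. Set $w=G/\|G\|_\infty$, then exchange the roles of $w$ and $v$. After $t^*=2\lceil C\ell\rceil$ such steps, take one more and keep the unnormalized table $G$. It is indexed by $I_S$.

**Regrouping.** For each kept table and each $c\in S$, link two items of component $c$ if exchanging them changes no entry of $G$ by more than $2\delta_S$. Refine $Q$ by the connected components of all these graphs. If some component acquires more than $K$ groups, stop with an arbitrary output.

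After the last round, one more readout step gives the predictor.

There are at most $T=O(\ell)$ steps. Marks are uniform on $[T]$, and step $t$ uses the trials with mark $t$. Each trial thus contributes once, to one block, with norm at most one. We scale this contribution by $\varepsilon_S$, where
$$\varepsilon_S^2=\frac{n^{|S|}}{200\cdot2^C\,m}\quad\text{for }|S|\le\min(j,\alpha),$$
and $\varepsilon_S=0$ otherwise. Then (1) holds. The noise in an entry of $G$ has standard deviation $O(\ell)(n^{|S|}/m)^{1/2}$.

### B.2 Categories are never split

With probability $1-o(1)$, all category frequencies are within $\ell n^{-1/2}$ of their expectations. Condition on such a $\zeta$.

Given the past, each minibatch is a fresh Poisson sample. Before noise, an entry of $G$ is a Poisson sum whose variance and jumps are at most $Tn^{|S|}/m$. For the average of all entries with a given category pattern, both are $O(T/m)$, and the noise has standard deviation $O(\ell)m^{-1/2}$.

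Bernstein's inequality and Gaussian tails give the following bounds, each with failure probability $e^{-\Omega(\ell^2)}$:

- Every entry is within $\delta_S$ of its conditional mean.
- Every category average is within $\delta_\emptyset$ of its conditional mean.

The same holds for steps on $S'$ and for the readout. By a union bound, we may assume all these bounds throughout.

Suppose the groups of $Q$ are unions of categories, as they are initially. The conditional mean of $G(I_S)$ then depends only on the categories of $I_S$. Items of the same category are therefore always linked, and the property persists. We may thus regard $Q$ as an abstraction. The learner never stops early, and each readout satisfies $F=\tau_Q+O(\ell n^{-1/2})$.

### B.3 A grouping that is not closed is refined

Suppose $Q$ is not $r$-closed at the start of a round. Let $U$ be a smallest set violating (2). For some $\pi$ and $y^*$, the table
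$$R(z_U)=\mathbb E\big[(\tau(y^*\mid z)-\tau_Q(y^*\mid\pi))\,\mathbf 1\{Qz=\pi\}\ \big|\ z_U\big]$$
is nonzero. By minimality of $U$,
$$\sum_{z_c}p_c(z_c)R(z_U)=0\quad\text{for every }c\in U.\tag{8}$$

Let $\hat R$ be the same table computed with $F$ and the empirical category frequencies. Then $\|\hat R-R\|_\infty=O(\ell n^{-1/2})$. Both tables vanish unless $z_c\in\pi_c$ for every $c\in U$. We follow the unit $(U,\pi,y^*)$.

**The mean update.** Give tables the inner product of the uniform distribution on their entries. Let $\Pi$ project onto tables that depend only on categories. These satisfy $\|h\|_\infty\le B\|h\|$ for a constant $B$.

The conditional mean of $G$ is $Mv$, where $M$ has kernel
$$M(I_S,I_{S'})=\sum_{z_V}\hat R(\zeta(I_S),\zeta(I_{S'}),z_V)\,\hat\gamma(z_V),\qquad\hat\gamma(z_V)=n^{-|V|}\sum_{I_V:\,\zeta(I_V)=z_V}\gamma(I_V).$$
The reverse step applies the adjoint of $M$. Let $\mu$ be the top singular value. Since $M=\Pi M\Pi$, the corresponding singular vectors depend only on categories when $\mu>0$.

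Let $v_0$ be the initial table, and let $v_t$ be the normalized table after $t$ steps, on whichever side was last updated. Fix a top singular pair. Let $a_t$ be the absolute inner product of $v_t$ with the singular vector on its side, and let $\omega_t=\|\Pi v_t\|/a_t\ge1$.

**Initialization.** With probability $1-o(1)$,
$$\|\hat\gamma\|_\infty\le\ell n^{-|V|/2},\qquad\mu\ge\frac{n^{-|V|/2}}\ell,\qquad\|\Pi v_0\|\le\ell n^{-|S'|/2},\qquad a_0\ge\frac{n^{-|S'|/2}}\ell.\tag{9}$$
The upper bounds follow from Hoeffding's inequality. For the lower bounds, note first that $\mu$ is at least a constant times any entry of $M$ in absolute value. Since $R\neq0$, some entry is an average of $n^{|V|}$ random signs with bounded coefficients of mean square $\Theta(1)$. The initial inner product has the same form, with $n^{|S'|}$ signs. The Berry–Esseen theorem gives both bounds. If $V$ or $S'$ is empty, the corresponding bound is immediate.

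Write $\delta=\delta_S$, so that $\delta\ge\delta_{S'}\ge\delta_\emptyset$. From (9) and $m\ge n^{|S|+|V|}\ell^{20}$ we get
$$\omega_0\le\ell^2,\qquad\frac\delta\mu\le\ell^{-7},\qquad\frac{\delta_\emptyset}{\mu a_0}\le\ell^{-6}.\tag{10}$$

**Amplification.** We show by induction that, for $t\le t^*$,
$$a_t\ge\min(2^ta_0,\ \ell^{-3}),\qquad\omega_t\le\ell^2(1+3\ell^{-4})^t\le2\ell^2 .$$
Given these bounds, (10) implies $\theta:=\delta_\emptyset/(\mu a_t)\le\ell^{-4}$. The next unnormalized table $G$ has absolute inner product at least $\mu a_t(1-\theta)$ with its singular vector. It also satisfies
$$\|\Pi G\|\le\mu a_t(\omega_t+\theta),\qquad\|G\|_\infty\le2B\ell^2\mu a_t+\delta.$$
Therefore $\omega_{t+1}\le(\omega_t+\theta)/(1-\theta)\le\omega_t(1+3\ell^{-4})$, and
$$a_{t+1}\ge\frac{\mu a_t/2}{2B\ell^2\mu a_t+\delta}\ge\min\Big(\frac1{8B\ell^2},\ \frac{\mu a_t}{4\delta}\Big)\ge\min(\ell^{-3},\ 2a_t).$$
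This completes the induction.

Since $2^{t^*}a_0\ge1$, we have $a_{t^*}\ge\ell^{-3}$. The mean $h=Mv_{t^*}$ of the kept table thus satisfies
$$\|h\|_\infty\ge\mu\ell^{-3}\ge\ell^4\delta.$$

**Splitting.** Regard $h$ as a function of $z_S$, and fix $c\in S$. By (8), (9), and $\|v_{t^*}\|_\infty=1$,
$$\Big|\sum_{z_c}p_c(z_c)h(z_S)\Big|=O(\ell n^{-1/2})\|\hat\gamma\|_\infty=O(\ell^3n^{-1/2}\mu)=o(\|h\|_\infty).$$
Take $z_S$ maximizing $|h|$. The function $h$ vanishes when $z_c\notin\pi_c$, and its weighted sum over $z_c$ is negligible. Replacing $z_c$ by some other category in $\pi_c$ must therefore change $h$ by at least $\|h\|_\infty/2\ge\ell^4\delta/2$.

Exchanging two linked items changes $h$ by at most $4\delta$. Exchanging two categories in the same connected component therefore changes it by at most $4K\delta<\ell^4\delta/2$. Hence the group $\pi_c$ is split.

### B.4 The final error

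With probability $1-o(1)$, every round that starts from a grouping that is not $r$-closed refines it strictly. There can be at most $C(K-1)$ strict refinements, so some round starts from an $r$-closed grouping. By Lemma 3.3, that grouping and all later ones refine $P_r$.

The final error is therefore $\mathcal E_Q+o(1)\le\mathcal E_{P_r}+o(1)$. The failure event contributes $o(1)$ to the expectation, because the error is bounded. □

## C ANALYSIS OF ABSTRACTIONS AND TASKS

**Proof of Lemma 3.3.** The partition into single categories is $r$-closed, and there are finitely many abstractions. It suffices to show that if $P$ and $P'$ are $r$-closed, then so is their finest common coarsening $Q$.

For $|U|\le r$, let $h=\mathbb E[\tau(\cdot\mid z)\mid z_U,Qz]$. The tower rule and (2) give
$$h=\mathbb E[\tau_P(\cdot\mid Pz)\mid z_U,Qz].$$
Components are independent, so $h$ depends on each $z_c$ with $c\in U$ only through its $P$-group. The same holds for $P'$. Thus $h$ is unchanged by any sequence of moves within $P$-groups or $P'$-groups, and so it is a function of $Qz$. Averaging given $Qz$ shows that it equals $\tau_Q$. □

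**Leaps of the examples.** In a 1-closed abstraction, categories in the same group have the same label distribution given $z_c$ alone.

- *Addition.* Different values give different mean labels, so they must be separated. The leap is one.
- *Context-dependent decision.* Each feature category is correlated with the label and must be separated. Given both features, the context is informative and must be separated too. The leap is one.
- *Transitive equivalence.* With equally likely classes, one item says nothing about the label. The trivial abstraction is 1-closed and $C=2$, so the leap is two.
- *Parity.* For a product of $k$ unbiased signs, any $k-1$ signs are independent of the label, so the leap is $k$. Relational matching is the case $k=4$. If every sign is biased, each is correlated with the label, and the leap is one.
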